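\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Coro}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fb}{\overline{\mathcal{F}}}
\newcommand{\Sm}{\overline{S}}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\oo}{\operatorname{o}}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}

\begin{document}

\title{A short proof of uniform strong consistency and rates for the high order moments frontier estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Girard, Guillou and Stupfler (2014) showed that the high order moments estimator of a frontier converges almost surely, uniformly on compact sets, and gave its rate in the Hall class. We obtain both results from Bernstein's inequality, Jensen's inequality and an integration by parts. The key is to express the estimator through ratios of nonnegative sums, so that no expansion of the moments is needed. Consistency is proved under weaker hypotheses than before. For the rate, the bound on the Hall remainder must cover the kernel windows around the compact set. The original proof uses this tacitly, and an example shows that the statement is false otherwise.

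\section{Introduction}

Let $E$ be a closed subset of $\RR^d$ with nonempty interior, and let $(X,Y)$ be a random pair with support $\{(x,y)\in E\times\RR;\ 0\le y\le g(x)\}$. The problem is to recover the frontier $g$ from independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of this pair. Given a kernel $K$ and nonrandom positive bandwidths $h_n\to0$, put
$$
\widehat\mu_q(x)=\frac1{nh_n^d}\sum_{i=1}^n Y_i^q\,K\left(\frac{x-X_i}{h_n}\right),\qquad q\ge0.
$$
For $a>0$ and nonrandom positive powers $p_n\to\infty$, the estimator of Girard {\it et al.} (2013) is given by
\begin{equation}\label{defest}
\frac1{\widehat g_n(x)}=\frac1{ap_n}\left[((a+1)p_n+1)\frac{\widehat\mu_{(a+1)p_n}(x)}{\widehat\mu_{(a+1)p_n+1}(x)}-(p_n+1)\frac{\widehat\mu_{p_n}(x)}{\widehat\mu_{p_n+1}(x)}\right].
\end{equation}

Its uniform strong consistency and its uniform rate are Theorems~1 and~2 of Girard {\it et al.} (2014), hereafter GGS, whose arXiv numbering we follow. Their proof, the only one we know of, goes through three propositions and eleven lemmas. The difficulty is that the ratios in (\ref{defest}) must be known to within $\oo(1/p_n)$, while their numerators and denominators may have much larger relative errors. GGS show that these errors cancel. For the bias they use expansions of Gamma functions and an algebra of remainder terms. For the random part they use a linearization, a variance computation and a second discretization argument.

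Here the cancellation is made once, on each observation. With $U=Y/g(X)$,
\begin{equation}\label{key}
rY^{r-1}=\frac r{g(X)}\,Y^r+g^{r-1}(X)\;rU^{r-1}(1-U).
\end{equation}
This splits $r\widehat\mu_{r-1}/\widehat\mu_r$ into two terms. The first is $r$ times a weighted average of the $1/g(X_i)$, and the smoothness of $g$ controls it whatever the weights are. The second is a ratio of two nonnegative sums, each of which can be estimated separately up to a small relative error. Consistency is easier still, because $\widehat\mu_{q+1}/\widehat\mu_q$ lies between a power mean and the maximum of the nearby $Y_i$.

The tools are classical. Our only probabilistic step is Bernstein's inequality on a grid, as in H\"ardle and Marron (1985) and Proposition~1 of GGS; see Portier (2026) for related relative deviation bounds. Girard and Jacob (2008, 2009) proved pointwise consistency of power mean estimators using the fact that a $p_n$th root erases constant factors, and we borrow this idea. The function $ru^{r-1}(1-u)$ occurs in GGS, where it serves to bound the summands of the linearized estimator. Our integration by parts is a case of the Stein identity for the Beta distribution (Goldstein and Reinert, 2013).

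Section~\ref{main} states the results and compares them with those of GGS. Section~\ref{proof} contains the complete proofs. The Appendix gives the example announced in the abstract, and is not used in the proofs.

\section{Main results}\label{main}

Fix a compact subset $\Omega$ of the interior of $E$, and let $B$ be the closed unit ball of $\RR^d$. Write $f$ for the density of $X$ and $\Fb(y\,|\,x)=\PP(U>y\,|\,X=x)$. The following hypotheses are taken from GGS, with their labels.

{\bf $(K)$} $K$ is a probability density vanishing outside $B$, and there are $c_K,\eta_K>0$ such that $|K(u)-K(u')|\le c_K\|u-u'\|^{\eta_K}$ for all $u,u'\in\RR^d$.

{\bf $(NP_1)$} The law of $Y$ given $X=x$ is carried by $(0,\infty)$, and its right endpoint is $g(x)<\infty$.

{\bf $(NP_2)$} For some $y_0\in(0,1)$, all the maps $\Fb(y\,|\,\cdot)$ with $y_0\le y\le1$ are continuous on $E$.

{\bf $(A_1)$} On $E$, the functions $f$ and $g$ are positive, $f$ is continuous and $g$ is $\eta_g$-H\"older.

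\begin{Theo}\label{thcons}
Under $(NP_1-NP_2)$, $(K)$ and $(A_1)$, if $p_n\to\infty$ and $nh_n^d/\log n\to\infty$, then
$$
\sup_{x\in\Omega}|\widehat g_n(x)-g(x)|\to0\quad\textrm{almost surely.}
$$
\end{Theo}

Theorem~1 of GGS assumes a further oscillation condition, called $(NP_3)$, together with
$$
p_nh_n^{\eta_g}\to0\quad\textrm{and}\quad
\frac{nh_n^d}{\log n}\,\inf_{x\in\Omega}\frac{\EE\,\widehat\mu_{(a+1)p_n}(x)}{g^{(a+1)p_n}(x)}\to\infty.
$$
Since $Y\le g(X)$, this infimum is at most a constant times $(1+\OO(h_n^{\eta_g}))^{(a+1)p_n}=\OO(1)$. These conditions therefore imply $nh_n^d/\log n\to\infty$, and Theorem~\ref{thcons} contains their result. It puts no limit on the growth of $p_n$.

The semiparametric model of GGS, based on the class of Hall (1982), is as follows. It is understood to include $(NP_1)$, which defines $g$.

{\bf $(SP)$} For $x\in E$ and $0\le y<1$,
$$
\Fb(y\,|\,x)=(1-y)^{\alpha(x)}\left[C(x)+D\left(x,(1-y)^{-1}\right)(1-y)^{\beta(x)}\right].
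$$
Here $\alpha,\beta,C,D$ are Borel, the first three are positive, and $D$ is bounded on $\Omega\times[1,\infty)$.

{\bf $(A_2)$} On $E$, the function $\alpha$ is $\eta_\alpha$-H\"older, $\beta$ and $C$ are continuous, and so is $D(\cdot,z)$ for every $z$ beyond some $z_0\ge1$.

\begin{Coro}\label{corcons}
Under $(SP)$, $(K)$ and $(A_1-A_2)$, the conclusion of Theorem~\ref{thcons} holds whenever $p_n\to\infty$ and $nh_n^d/\log n\to\infty$.
\end{Coro}

We turn to rates. Set $\overline\alpha=\max_\Omega\alpha$, $\underline\beta=\min_\Omega\beta$,
$$
v_n=\sqrt{n\,p_n^{-\overline\alpha}h_n^d/\log n}\quad\textrm{and}\quad w_n=p_nv_n.
$$
On $\Omega$, the estimator uses the observations whose covariate lies in $V_n=\Omega+h_nB$. The size of the Hall remainder on this set is measured by
$$
\rho_n=\sup_{t\in V_n}\,\sup_{z\ge1}\,|D(t,z)|\,p_n^{-\beta(t)}.
$$

\begin{Theo}\label{thrate}
Under $(SP)$, $(K)$ and $(A_1-A_2)$, if $p_n\to\infty$, $v_n\to\infty$, $p_nh_n^{\eta_g}\to0$ and $\rho_n\to0$, then
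$$
\sup_{x\in\Omega}|\widehat g_n(x)-g(x)|=\OO\left(\frac1{w_n}+h_n^{\eta_g}+\frac{h_n^{\eta_\alpha}}{p_n}+\frac{\rho_n}{p_n}\right)\quad\textrm{almost surely.}
$$
\end{Theo}

Theorem~2 of GGS is the case where $1/w_n$ dominates, once one point in its statement is made precise. If the supremum defining $\rho_n$ were taken over $\Omega$, it would be $\OO(p_n^{-\underline\beta})$ by $(SP)$. GGS use this bound on all of $V_n$:

{\bf $(R)$} $\rho_n=\OO\big(p_n^{-\underline\beta}\big)$.

Indeed, in the proof of their Lemma~9(ii), for $x\in\Omega$ and $u\in B$, the function $D(x-h_nu,\cdot)$ is bounded by $\sup_{\Omega\times[1,\infty)}|D|$, and $p_n^{-\beta(x-h_nu)}$ is treated as being of order $p_n^{-\beta(x)}$. These two steps imply $(R)$. Although $(R)$ is not among their listed hypotheses, no proof can simply omit it: Proposition~\ref{propex} in the Appendix shows that the conclusion may then fail.

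\begin{Coro}[Theorem~2 of GGS]\label{corrate}
Under $(SP)$, $(R)$, $(K)$ and $(A_1-A_2)$, if $p_n\to\infty$, $v_n\to\infty$ and
\begin{equation}\label{bias}
\limsup_{n\to\infty}\,w_n\left\{h_n^{\eta_g}\lor p_n^{-1}h_n^{\eta_\alpha}\lor p_n^{-\underline\beta-1}\right\}<\infty,
\end{equation}
then $w_n\sup_{x\in\Omega}|\widehat g_n(x)-g(x)|=\OO(1)$ almost surely.
\end{Coro}

Condition $(R)$ only concerns points just outside $\Omega$. It holds if, on a neighborhood of $\Omega$, $D$ is bounded and either $\beta\ge\underline\beta$ or $\beta$ is H\"older. In the latter case, use that $p_nh_n^{\eta_g}\to0$ gives $h_n^\eta\log p_n\to0$ for every $\eta>0$. Without $(R)$, the rate $w_n$ remains valid on every compact subset of the interior of $\Omega$, by Theorem~\ref{thrate} applied to that subset.

\section{Proofs of the main results}\label{proof}

Fix a compact neighborhood $V\subset E$ of $\Omega$. Throughout, $n$ is large, so that $V_n\subset V$. Positive continuous functions are bounded away from $0$ and $\infty$ on $V$. The letter $c$ stands for positive constants, and all $\OO(\cdot)$ terms are uniform in $x\in\Omega$ and $t\in V_n$.

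Write $U_i=Y_i/g(X_i)\in(0,1]$ and $K_i=K((x-X_i)/h_n)$. For a Borel function $\chi:[0,1]\to[0,1]$, let
$$
S_n(\chi,x)=\sum_{i=1}^nK_i\,\chi(U_i)\quad\textrm{and}\quad m(\chi,t)=\EE(\chi(U)\,|\,X=t).
$$
The expectation of $S_n(\chi,x)$ is
\begin{equation}\label{mean}
\Sm_n(\chi,x)=nh_n^d\int_BK(u)\,f(x-h_nu)\,m(\chi,x-h_nu)\,du.
\end{equation}
We first show that such a sum is close to its expectation as soon as the latter is large compared with $\log n$.

\begin{Prop}\label{propconc}
Assume $(K)$ and $nh_n^d\to\infty$. Let $\chi_n:[0,1]\to[0,1]$ be Borel functions such that $\Sm_n(\chi_n,\cdot)\ge\lambda_n$ on $\Omega$, where $\lambda_n/\log n\to\infty$. Then
$$
\sup_{x\in\Omega}\left|\frac{S_n(\chi_n,x)}{\Sm_n(\chi_n,x)}-1\right|=\OO\left(\sqrt{\frac{\log n}{\lambda_n}}\right)\quad\textrm{almost surely.}
$$
\end{Prop}

{\bf Proof of Proposition~\ref{propconc}.} We drop $\chi_n$ from the notation. Bernstein's inequality (see Hoeffding, 1963) states that a sum of independent variables with values in $[0,M]$ and total variance $\sigma^2$ differs from its mean by more than $s>0$ with probability at most $2\exp(-s^2/(2\sigma^2+2Ms/3))$. For $S_n(x)$ we may take $M=\sup K$, and $\sigma^2\le M\Sm_n(x)$. Hence, for $0<\delta\le1$ and $x\in\Omega$,
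\begin{equation}\label{bern}
\PP\left(|S_n(x)-\Sm_n(x)|>\delta\,\Sm_n(x)\right)\le2\exp\left(-\frac{\delta^2\lambda_n}{3M}\right).
\end{equation}
Since $h_n\ge1/n$, both $S_n$ and $\Sm_n$ are $\eta_K$-H\"older with constant $c_Kn^{1+\eta_K}$. Choose a net of $\Omega$ with mesh $(c_Kn^{1+\eta_K})^{-1/\eta_K}$, made of $\OO(n^\kappa)$ points of $\Omega$ for some $\kappa>0$. From any $x\in\Omega$ to its nearest net point $\omega$, each of $S_n$ and $\Sm_n$ changes by at most~$1$.

Let $\delta_n^2=3M(\kappa+2)\log n/\lambda_n$, which tends to $0$. By (\ref{bern}), the inequality $|S_n-\Sm_n|\le\delta_n\Sm_n$ holds on the whole net outside an event of probability $\OO(n^{-2})$. By the Borel--Cantelli lemma, almost surely, for all large $n$ and all $x\in\Omega$,
$$
|S_n(x)-\Sm_n(x)|\le2+\delta_n\Sm_n(\omega)\le3+\delta_n\Sm_n(x).
$$
Divide by $\Sm_n(x)$ and note that $3/\lambda_n=\OO(\delta_n)$. \CQFD

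{\bf Proof of Theorem~\ref{thcons}.} Fix $y\in[y_0,1)$. By $(NP_1-NP_2)$, the number $\theta=\min_V\Fb(y\,|\,\cdot)$ is positive. If $\chi$ is the indicator of $(y,1]$, then (\ref{mean}) gives $\Sm_n(\chi,x)\ge\theta\,\Sm_n(1,x)\ge c\,nh_n^d$. By Proposition~\ref{propconc}, almost surely, for all large $n$ and all $x\in\Omega$,
$$
S_n(\chi,x)\ge\frac\theta2\,S_n(1,x)>0.
$$
In other words, the probability weights $K_i/\sum_jK_j$ give mass at least $\theta/2$ to the indices with $Y_i>y\,g(X_i)$. For every $q>0$ we deduce
$$
\left(\frac\theta2\right)^{1/q}y\min_{x+h_nB}g\ \le\ \left(\frac{\widehat\mu_q(x)}{\widehat\mu_0(x)}\right)^{1/q}\le\ \frac{\widehat\mu_{q+1}(x)}{\widehat\mu_q(x)}\ \le\ \max_{x+h_nB}g,
$$
where the middle step is Jensen's inequality $(\widehat\mu_q/\widehat\mu_0)^{1+1/q}\le\widehat\mu_{q+1}/\widehat\mu_0$.

Take $q=p_n$ or $q=(a+1)p_n$. Let $n\to\infty$, and then let $y\uparrow1$ along a sequence. Since $g$ is uniformly continuous on $V$, both moment ratios in (\ref{defest}) tend to $1/g$ uniformly on $\Omega$, almost surely. Their coefficients tend to $(a+1)/a$ and $-1/a$, whose sum is $1$. Thus $1/\widehat g_n\to1/g$ uniformly. As $g$ is bounded on $\Omega$, we may take reciprocals. \CQFD

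{\bf Proof of Corollary~\ref{corcons}.} Hypotheses $(SP)$ and $(A_2)$ give $(NP_2)$ for any $y_0\in(1-1/z_0,1)$, so Theorem~\ref{thcons} applies. \CQFD

For the rate, identity (\ref{key}) leads us to the functions
$$
\varphi_r(y)=y^r\quad\textrm{and}\quad\psi_r(y)=(1-y)\varphi_r'(y)=ry^{r-1}(1-y),\qquad r\ge2.
$$
Both map $[0,1]$ into $[0,1]$, since $\psi_r\le1-\varphi_r$ by convexity of $\varphi_r$. Their conditional expectations are nearly proportional.

\begin{Prop}\label{propmom}
Assume $(SP)$, $(A_2)$, $p_n\to\infty$ and $\rho_n\to0$, and let $r=r_n\ge p_n$. For large $n$ and $t\in V_n$, both $m(\varphi_r,t)$ and $m(\psi_r,t)$ are at least $c\,r^{-\alpha(t)}$, and
$$
m(\psi_r,t)=\alpha(t)\,m(\varphi_r,t)\,(1+\OO(\rho_n)).
$$
\end{Prop}

{\bf Proof of Proposition~\ref{propmom}.} For $\gamma>0$, let $J_r(\gamma)=\int_0^1\varphi_r'(y)(1-y)^\gamma\,dy$. Keeping only $y\le1-1/r$ in the integral shows that
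\begin{equation}\label{lower}
J_r(\gamma)\ge r^{-\gamma}(1-1/r)^r\ge r^{-\gamma}/4.
\end{equation}
Since $\psi_r(0)=\psi_r(1)=0$, an integration by parts gives
\begin{equation}\label{ibp}
\int_0^1\psi_r'(y)(1-y)^\gamma\,dy=\gamma\int_0^1\psi_r(y)(1-y)^{\gamma-1}\,dy=\gamma J_r(\gamma).
\end{equation}
Write $\alpha,\beta,C$ for the values of these functions at $t$, and let $\chi$ be $\varphi_r$ or $\psi_r$. As $\chi(0)=0$, we have $m(\chi,t)=\int_0^1\chi'(y)\Fb(y\,|\,t)\,dy$. The leading term $C(1-y)^\alpha$ of $(SP)$ thus contributes $CJ_r(\alpha)$ to $m(\varphi_r,t)$ and $\alpha CJ_r(\alpha)$ to $m(\psi_r,t)$.

To bound the remainder, put $s=r(1-y)$. We have $\psi_r'(y)=ry^{r-2}(s-1)$, $y^{r-2}\le e^{2-s}$ and $|D(t,\cdot)|\le\rho_nr^\beta$, whence
$$
|\chi'(y)|\le r(1+s)e^{2-s}\quad\textrm{and}\quad\left|\Fb(y\,|\,t)-C(1-y)^\alpha\right|\le\rho_n\,r^{-\alpha}s^{\alpha+\beta}.
$$
The remainder therefore contributes, in absolute value, at most
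$$
\rho_n\,r^{-\alpha}\int_0^\infty(1+s)s^{\alpha+\beta}e^{2-s}\,ds=\OO(\rho_n\,r^{-\alpha}).
$$
In view of (\ref{lower}),
$$
m(\varphi_r,t)=CJ_r(\alpha)(1+\OO(\rho_n))\quad\textrm{and}\quad m(\psi_r,t)=\alpha CJ_r(\alpha)(1+\OO(\rho_n)),
$$
and both claims follow. \CQFD

{\bf Proof of Theorem~\ref{thrate}.} Let $r$ be $p_n+1$ or $(a+1)p_n+1$, and set
$$
\varepsilon_n=v_n^{-1}+p_nh_n^{\eta_g}+h_n^{\eta_\alpha}+\rho_n\to0.
$$
On $V_n$ we have $\alpha\le\overline\alpha+\OO(h_n^{\eta_\alpha})$. Moreover $h_n^{\eta_\alpha}\log r\to0$, because $r\le h_n^{-\eta_g}$. Hence $r^{-\alpha(t)}\ge c\,p_n^{-\overline\alpha}$ for $t\in V_n$. By Proposition~\ref{propmom} and (\ref{mean}), both $\Sm_n(\psi_r,x)$ and $\Sm_n(\varphi_r,x)$ are at least $c\,v_n^2\log n$, and their ratio is $\alpha(x)+\OO(h_n^{\eta_\alpha}+\rho_n)$. Applying Proposition~\ref{propconc} to each sum, we get almost surely
\begin{equation}\label{ratio}
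\frac{S_n(\psi_r,x)}{S_n(\varphi_r,x)}=\alpha(x)+\OO(\varepsilon_n),
\end{equation}
both sums being positive on $\Omega$ for large $n$.

The rest is deterministic. Summing (\ref{key}) against the weights $K_i$ yields
\begin{equation}\label{split}
r\,\frac{\widehat\mu_{r-1}(x)}{\widehat\mu_r(x)}
=r\,\frac{\sum_iK_iY_i^r/g(X_i)}{\sum_iK_iY_i^r}
+\frac{\sum_iK_i\,g^{r-1}(X_i)\,\psi_r(U_i)}{\sum_iK_i\,g^r(X_i)\,\varphi_r(U_i)}.
\end{equation}
If $K_i\ne0$, then $g(X_i)=g(x)(1+\OO(h_n^{\eta_g}))$, and $rh_n^{\eta_g}=\OO(\varepsilon_n)$. The first term on the right is $r$ times an average of such values $1/g(X_i)$, so it equals $r/g(x)+\OO(\varepsilon_n)$. In the second term, replacing $g(X_i)$ by $g(x)$ multiplies each summand by $1+\OO(\varepsilon_n)$. The summands are nonnegative, so the same is true of each sum. By (\ref{ratio}), this term equals $\alpha(x)/g(x)+\OO(\varepsilon_n)$. Therefore
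$$
r\,\frac{\widehat\mu_{r-1}(x)}{\widehat\mu_r(x)}=\frac{r+\alpha(x)}{g(x)}+\OO(\varepsilon_n).
$$
Subtract the two instances of this equality and divide by $ap_n$. The term $\alpha(x)/g(x)$ disappears, and (\ref{defest}) becomes
$$
\frac1{\widehat g_n(x)}=\frac1{g(x)}+\OO\left(\frac{\varepsilon_n}{p_n}\right).
$$
Taking reciprocals ends the proof. \CQFD

{\bf Proof of Corollary~\ref{corrate}.} By (\ref{bias}), $p_nh_n^{\eta_g}=\OO(1/v_n)\to0$, and by $(R)$, $\rho_n\to0$. So Theorem~\ref{thrate} applies, and the same two conditions make each term of its bound $\OO(1/w_n)$. \CQFD

\section*{Appendix: The remainder outside $\Omega$}

\begin{Prop}\label{propex}
There is a model satisfying all the hypotheses of Corollary~\ref{corrate} except $(R)$ in which $w_n\sup_{x\in\Omega}|\widehat g_n(x)-g(x)|\to\infty$ almost surely. One may require in addition either that $D$ be constant or that $\beta$ be constant.
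\end{Prop}

{\bf Proof of Proposition~\ref{propex}.} Let $X$ be uniform on $E=[-1,1]$. Take $\Omega=[-1/2,0]$, $g\equiv1$, $a=1$, $K(u)=(1-|u|)_+$ and
$$
\Fb(y\,|\,t)=\frac{(1-y)+(1-y)^{1+b(t)}}2,\qquad
b(t)=\begin{cases}1&\textrm{if }t\le0,\\ 1-(4+|\log t|)^{-1/2}&\textrm{if }t>0.\end{cases}
$$
The function $b$ is continuous with values in $[1/2,1]$. Hypotheses $(SP)$ and $(A_1-A_2)$ hold with $\alpha\equiv1$, $C\equiv1/2$, $\eta_g=\eta_\alpha=1$ and either of the choices
$$
\beta=b,\quad D\equiv1/2\qquad\textrm{or}\qquad\beta\equiv1,\quad D(t,z)=z^{1-b(t)}/2.
$$
In both cases $\underline\beta=1$. Let $p_n=(n/\log n)^{1/5}$ and $h_n=p_n^{-2}$. Then $v_n=p_n$, $w_n=p_n^2$, and (\ref{bias}) holds.

Let $r=kp_n+1$ with $k\in\{1,2\}$. By (\ref{ibp}),
$$
m(\varphi_r,t)=\frac{J_r(1)+J_r(1+b(t))}2,\qquad
m(\psi_r,t)-m(\varphi_r,t)=\frac{b(t)}2\,J_r(1+b(t)).
$$
Uniformly in $\gamma\in[1,2]$, Stirling's formula gives
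$$
J_r(\gamma)=\frac{\Gamma(\gamma+1)\Gamma(r+1)}{\Gamma(r+\gamma+1)}\sim\Gamma(\gamma+1)\,r^{-\gamma}.
$$
Uniformly in $|t|\le h_n$ we have $b(t)\to1$, so that $m(\varphi_r,t)\sim1/(2kp_n)$ and $m(\psi_r,t)-m(\varphi_r,t)\sim k^{-2}p_n^{-1-b(t)}$. Also, both conditional expectations are at least $J_r(1)/2$ on $E$, so Proposition~\ref{propconc} applies with $\lambda_n=c\,p_n^2\log n$. Together with (\ref{mean}), it gives almost surely
$$
\frac{S_n(\psi_r,0)}{S_n(\varphi_r,0)}=1+\frac{2+\oo(1)}k\,I_n+\OO\left(\frac1{p_n}\right),\qquad I_n=\int_{-1}^1K(u)\,p_n^{-b(h_nu)}\,du.
$$
Since $g\equiv1$, the right-hand side of (\ref{split}) at $x=0$ is exactly $r$ plus this ratio. Hence
$$
w_n\left(\frac1{\widehat g_n(0)}-1\right)=-(1+\oo(1))\,p_nI_n+\OO(1).
$$
Restricting the integral to $1/2\le u\le1$ shows that
$$
p_nI_n\ge\frac18\exp\left(\frac{\log p_n}{\sqrt{4+\log(2p_n^2)}}\right)\to\infty.
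$$
Finally $\widehat g_n(0)\to1$ by Corollary~\ref{corcons}, so $w_n|\widehat g_n(0)-1|\to\infty$ almost surely. \CQFD

\section*{References}

Girard, S., Guillou, A., Stupfler, G. (2013). Frontier estimation with kernel regression on high order moments. {\it J. Multivariate Anal.} {\bf 116}, 172--189.

Girard, S., Guillou, A., Stupfler, G. (2014). Uniform strong consistency of a frontier estimator using kernel regression on high order moments. {\it ESAIM Probab. Stat.} {\bf 18}, 642--666. {\tt arXiv:1212.3111}.

Girard, S., Jacob, P. (2008). Frontier estimation via kernel regression on high power-transformed data. {\it J. Multivariate Anal.} {\bf 99}, 403--420.

Girard, S., Jacob, P. (2009). Frontier estimation with local polynomials and high power-transformed data. {\it J. Multivariate Anal.} {\bf 100}(8), 1691--1705.

Goldstein, L., Reinert, G. (2013). Stein's method for the Beta distribution and the P\'olya--Eggenberger urn. {\it J. Appl. Probab.} {\bf 50}(4), 1187--1205.

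Hall, P. (1982). On estimating the endpoint of a distribution. {\it Ann. Statist.} {\bf 10}(2), 556--568.

H\"ardle, W., Marron, J.S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. {\it Ann. Statist.} {\bf 13}(4), 1465--1481.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} {\bf 58}, 13--30.

Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. Preprint, {\tt arXiv:2607.11719}.

\end{document}
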